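# ASYMPTOTICALLY TIGHT LOWER BOUND FOR THE NUMBER OF ITERATIONS IN COMBINED SEMIDEFINITE HIERARCHIES FOR THE CUT POLYTOPE

Claude

*Autonomous unpublished manuscript*

Suppose that $t$ iterations of the semidefinite Lovász–Schrijver operator, applied to the Lasserre relaxation of order $r\ge2$, produce the cut polytope of $K_n$. A theorem of Laurent (2003) implies that $t+r\ge n/2$. We prove that $t+2r\ge n-o(n)$ as $n\to\infty$. This is tight up to the lower-order term, since $t+2r\ge n$ suffices. In particular, starting from the triangle inequalities, the semidefinite Lovász–Schrijver procedure needs $n-O(\sqrt n\log^3n)$ iterations, asymptotically twice as many as the Lasserre procedure.

*Key words.* Cut polytope, semidefinite relaxation, lift-and-project rank, random lattice.

## 1. Introduction.

**1.1. Preamble.** Let $E$ be the edge set of the complete graph $K_n$. The *cut polytope* $\mathrm{CUT}(K_n)$ is the convex hull of the vectors $(x_ix_j)_{ij\in E}$ with $x\in\{\pm1\}^n$. Linear optimization over it is the max-cut problem.

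Two semidefinite hierarchies converge to this polytope. One consists of the relaxations $Q_r(K_n)$ of Lasserre (2001). The other is obtained by repeatedly applying the operator $N_+$ of Lovász and Schrijver (1991) to the polytope $\mathrm{MET}(K_n)$ of the triangle inequalities. Write $\rho_L(K_n)$ and $\rho_{N_+}(K_n)$ for the numbers of steps they need. Laurent (2003), using a technique inspired by the knapsack bounds of Grigoriev (2001) and Grigoriev et al. (2001), proved that

$$\rho_L(K_n)\ge\lceil n/2\rceil,\qquad \rho_{N_+}(K_n)\ge\lceil n/2\rceil-2. \tag{1}$$

Fawzi et al. (2016) showed that the first bound is an equality. For the second, Laurent (2001) gives the upper bound $n-4$, and we know of no published improvement of the constant $1/2$.

Later work has gone in other directions. Schoenebeck (2008) obtained integrality gaps for constraint satisfaction problems at order $cn$, for a small $c>0$, and Slot and Laurent (2023) bounded the error of the Lasserre hierarchy from above. Kothari and Lin (2026) and Pelleriti and Pokutta (2026) bounded the size of arbitrary semidefinite formulations. Size estimates lose a logarithmic factor here, because $t$ iterations of $N_+$ have size $n^{O(t)}$, whereas $\mathrm{CUT}(K_n)$ has only $2^{n-1}$ vertices.

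We treat both hierarchies at once, through the relaxations $N_+^t(Q_r(K_n))$ with $r\ge2$. If such a relaxation is exact, then Laurent's theorem gives $2t+2r\ge n$ (see §1.2). Our main result halves the coefficient of $t$: for all sufficiently large $n$, exactness requires

$$t+2r>n-4n^{3/4}\log^{3/2}n .$$

Conversely, $t+2r\ge n$ guarantees exactness. The error term is smaller when $r$ is small, and for large $n$ we obtain

$$\rho_{N_+}(K_n)\ge n-17\sqrt n\,\log^3n .$$

Section 1.2 contains the definitions and precise statements. In §1.3 the lower bound is reduced to the existence of a certain signed measure on the cube, which is constructed in §2. Section 3 restates the result in terms of sums of squares.

**1.2. Combined relaxations for the cut polytope.** Consider a vector $(y_I)$ indexed by the even subsets of $\{1,\dots,n\}$ of size at most $2r$. Its *moment matrix of order $r$* is $(y_{I\Delta J})$, where $I,J$ run over the sets whose size is at most $r$ and congruent to $r$ modulo 2. The set $Q_r(K_n)$ consists of the projections $(y_{ij})_{ij\in E}$ of those vectors for which $y_\varnothing=1$ and this matrix is positive semidefinite. These sets decrease with $r$, and $Q_2(K_n)\subseteq\mathrm{MET}(K_n)$; see Laurent (2003, §1).

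For a convex set $K\subseteq[-1,1]^E$, let $\tilde K$ be the cone generated by the vectors $(1,w)$ with $w\in K$. A point $w$ belongs to $N_+(K)$ if some matrix $Y\succeq0$, indexed by $\{0\}\cup E$ and with unit diagonal, satisfies

$$Ye_0=(1,w),\qquad Y(e_0\pm e_{ij})\in\tilde K\quad(ij\in E).$$

As $1\pm x_ix_j=(x_i\pm x_j)^2/2$ on the cube, we have $Q_{r+1}(K_n)\subseteq N_+(Q_r(K_n))$. Hence (1) shows that $N_+^t(Q_r(K_n))$ can be exact only if $t+r\ge n/2$. Known results also give a sufficient condition.

**PROPOSITION 1.** *If $r\ge2$ and $t+2r\ge n$, then $N_+^t(Q_r(K_n))=\mathrm{CUT}(K_n)$.*

**PROOF.** We may take $t=\max(0,n-2r)$. For any edge $e$, every point of $N_+(K)$ is a convex combination of points $w\in K$ with $w_e=\pm1$. So every point of $N_+^t(Q_r(K_n))$ is a convex combination of points $w\in Q_r(K_n)$ with $w_{1i}=\pm1$ for $2\le i\le t+1$. For these $i$, positive semidefiniteness forces $w_{ij}=w_{1i}w_{1j}$ for all $j\ne 1,i$. The restriction of $w$ to the other $n-t$ nodes lies in $Q_r(K_{n-t})$. This set equals $\mathrm{CUT}(K_{n-t})$ by Fawzi et al. (2016), since $2r\ge n-t$. Extending each cut by $x_i=w_{1i}x_1$ shows that $w\in\mathrm{CUT}(K_n)$. □

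Throughout, logarithms are natural and

$$h:=\sqrt n\,\log^3n .$$

**THEOREM 2.** *Let $n$ be sufficiently large. There is a point outside $\mathrm{CUT}(K_n)$ that belongs to $N_+^t(Q_r(K_n))$ for all integers $r\ge2$ and $0\le t\le n$ satisfying*

$$t+2r\le n-4\sqrt{(n-t)h}. \tag{2}$$

**COROLLARY 3.** (i) *For sufficiently large $n$, we have $\rho_{N_+}(K_n)\ge n-17h$.*

(ii) *Uniformly for $2\le r\le n/2$, the least $t$ with $N_+^t(Q_r(K_n))=\mathrm{CUT}(K_n)$ is $n-2r-O(n^{3/4}\log^{3/2}n)$.*

**PROOF.** For (i), take $r=2$ and $t=n-\lceil17h\rceil$, and use $Q_2(K_n)\subseteq\mathrm{MET}(K_n)$. For (ii), combine Proposition 1 with Theorem 2, bounding $n-t$ by $n$ in (2). □

**REMARK 4.** For $t=0$, Laurent's bound is exact, and so it is sharper than (2). Theorem 2 is the stronger statement once $t\ge9\sqrt{nh}$. Our proof is probabilistic, and the inequality it produces is violated only slightly. We claim no constant integrality gap.

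**1.3. Method of proof for Theorem 2.** A *cell* is a nonempty subset of $\{\pm1\}^n$ defined by equations of the form $x_ix_j=\pm1$. It is described by a partition of the nodes into classes $I_1,\dots,I_k$, with $1\in I_1$, and by signs $\sigma_1,\dots,\sigma_n$. Its points are given by

$$x_i=\sigma_iz_l\quad(i\in I_l),\qquad z\in\{\pm1\}^k. \tag{3}$$

We then speak of a *$k$-cell*. Adding one equation to a $k$-cell leaves either the empty set or a cell with at least $k-1$ classes.

**THEOREM 5.** *Let $n$ be sufficiently large. There exist a function $f(x)=c_0+\sum_{ij\in E}c_{ij}x_ix_j$, nonnegative on $\{\pm1\}^n$, and a function $\mu:\{\pm1\}^n\to\mathbb R$, such that $\sum_x\mu(x)f(x)<0$ and*

$$\sum_{x\in X}\mu(x)p(x)^2\ge0 \tag{4}$$

*for every $k$-cell $X$ and every real polynomial $p$ with $2\deg p\le k-4\sqrt{kh}$.*

Theorem 2 follows by the usual conditioning argument for lift-and-project operators; see, e.g., Au and Tunçel (2016).

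**PROOF OF THEOREM 2.** Write $\bar x:=(1,(x_ix_j)_{ij\in E})$ and $w_X:=\sum_{x\in X}\mu(x)\bar x$. Let $(t,r)$ satisfy (2). Then $n-t>16h$, and $k-4\sqrt{kh}$ increases for $k\ge4h$. So (4) holds whenever $X$ has at least $n-t$ classes and $\deg p\le r$.

For such $X$, the moment matrix of order $r$ of the vector $y_I=\sum_{x\in X}\mu(x)\prod_{i\in I}x_i$ is positive semidefinite, with constant diagonal $y_\varnothing$. Thus either $w_X=0$, or $y_\varnothing>0$ and $w_X$ lies in the cone over $Q_r(K_n)$.

We show by induction on $s\le t$ that $w_X$ lies in the cone over $N_+^s(Q_r(K_n))$ whenever $X$ has at least $n-t+s$ classes. The case $s=0$ has just been settled. For $s\ge1$ and $w_X\neq0$, put

$$Y:=\sum_{x\in X}\mu(x)\bar x\bar x^T .$$

This matrix has a constant positive diagonal, and $Y\succeq0$ because $r\ge2$. Moreover, $Ye_0=w_X$ and $Y(e_0\pm e_{ij})=2w_{X'}$, where $X'=\{x\in X\mid x_ix_j=\pm1\}$. The set $X'$ is empty or is covered by the induction hypothesis. Normalizing $Y$ completes the induction.

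Take $s=t$ and $X=\{\pm1\}^n$. Since $\sum_x\mu(x)f(x)<0$, the vector $w_X$ is nonzero, and its normalization violates the valid inequality $c_0+\sum c_{ij}w_{ij}\ge0$. This point does not depend on $(t,r)$. □

Here is an outline of the construction. Laurent's inequality $(\sum_ix_i)^2\ge1$, for odd $n$, says that a coset of a one-dimensional lattice avoids an interval. We use instead a linear map $y(x)$ with values in cosets of a lattice in $\mathbb R^m$ that avoid a ball. (For the classical link between empty spheres and cuts, see Deza and Laurent 1997.)

Up to a small constant, $\mu(x)$ is $F(y(x))$. The function $F$ comes from a Gaussian concentrated inside the empty ball, whose high frequencies are removed so that it does not detect the lattice. This is a continuous relative of the truncated noise kernel of Pelleriti and Pokutta (2026). Although $F$ takes negative values, its marginals of dimension $d\ll m$ are nonnegative. The main step shows that, on any cell, a square of the permitted degree essentially tests $F$ in only $d$ directions at a time.

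## 2. Proof of Theorem 5.

From now on $n$ is sufficiently large, and $C$ denotes absolute constants that may vary from line to line. Set

$$D:=\Big\lceil\frac{32\sqrt n}{\log^2n}\Big\rceil,\qquad d:=\lceil7D\log n\rceil,\qquad m:=\lceil\sqrt n\log^{1/4}n\rceil,$$

$$R:=\exp(\log^{5/2}n),\qquad \delta:=n/R,\qquad\lambda:=\sqrt m/40 .$$

These choices ensure that

$$d\log m=o(m),\quad m\log n=o(d\log R),\quad m\log R=o(h),\quad h=o(n),\quad Dh\ge32n\log n. \tag{5}$$

We write $|\cdot|$ for the Euclidean norm, $B(s)$ for the closed ball of radius $s$ about $0$ in $\mathbb R^m$, and $\mathbf e(s):=e^{2\pi\mathrm is}$. The Fourier transform is $\hat F(\xi)=\int F(y)\mathbf e(-\langle\xi,y\rangle)\,dy$. Recall that $B(s)$ has a $\theta$-net of size at most $(1+2s/\theta)^m$.

**2.1. Choosing the lattice and the inequality.** We need two facts from the geometry of numbers.

- Let $\Gamma\subseteq\mathbb R^m$ be a Haar-random lattice of determinant 1, let $1\le j<m$, and let $A\subseteq(\mathbb R^m)^j$ be a Borel set. The expected number of linearly independent $j$-tuples in $A\cap\Gamma^j$ is $\operatorname{vol}A$ (Siegel 1945, Rogers 1955). The dual lattice has the same distribution as $\Gamma$.
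- The covering radius of a lattice in $\mathbb R^m$, multiplied by the length of a shortest nonzero dual vector, is at most $m/2$ (Banaszczyk 1993).

**LEMMA 6.** *There is a lattice $\Gamma\subseteq\mathbb R^m$ of determinant 1, with dual lattice $\Lambda$, such that:*

(i) *All nonzero vectors of $\Gamma$ and of $\Lambda$ have norm greater than $2\lambda$.*

(ii) $\Gamma+B(m)=\mathbb R^m$.

(iii) *For all $\xi_1,\dots,\xi_D\in B(m)$, the vectors of $\Gamma$ within distance $2\lambda$ of the set $\{\sum_j\epsilon_j\xi_j\mid\epsilon\in\{0,\pm1,\pm2\}^D\}$ span a space of dimension less than $d-D$.*

**PROOF.** Take $\Gamma$ at random. We have $\operatorname{vol}B(3\lambda)\le(18\pi e/1600)^{m/2}\le e^{-m}$, so (i) fails with probability at most $2e^{-m}$. By Banaszczyk's bound, (i) implies (ii).

Put $d':=d-D$, so that $6D\log m\le d'<m$. Fix a $\lambda/(2D)$-net of $B(m)$ of size at most $m^{2m}$. If (iii) fails, round the $\xi_j$ to this net. We obtain $d'$ independent vectors of $\Gamma$, each within $3\lambda$ of one of the $5^D$ combinations of the rounded points. The set of all $d'$-tuples that are located in this way has volume at most

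$$m^{2mD}\,5^{Dd'}e^{-md'}\le m^{2mD}e^{-md'/2}\le m^{-mD}.$$

This bounds the probability that (iii) fails. □

Fix these lattices. Let $a$ be a random vector of $\Lambda$, with probabilities proportional to $e^{-\pi|a|^2/R^2}$, and put $\gamma(\xi):=\mathbb E\,\mathbf e(\langle a,\xi\rangle)$. The following estimates are standard, in the manner of Banaszczyk (1993).

**LEMMA 7.** *We have $\gamma(\xi)\ge e^{-\pi R^2|\xi|^2}$ for all $\xi$, and $\gamma(\xi)\le e^{-n}$ if $\operatorname{dist}(\xi,\Gamma)\ge\delta/2$. Moreover, $\Pr(|a|>nR)\le e^{-2n}$.*

**PROOF.** Let $\Theta_s(\xi):=\sum_{g\in\Gamma}e^{-\pi s^2|\xi-g|^2}$. Poisson summation gives $\gamma=\Theta_R/\Theta_R(0)$, and it shows that $\Theta_s$ is largest at $0$. Pairing $g$ with $-g$ proves the first claim.

If $\operatorname{dist}(\xi,\Gamma)\ge\delta/2$, then
$$\Theta_R(\xi)\le e^{-\pi n^2/8}\Theta_{R/\sqrt2}(0)\le2e^{-\pi n^2/8},$$
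where the last step uses $|\Gamma\cap B(s)|\le(2s+1)^m$. As $\Theta_R(0)\ge1$, the second claim follows.

Poisson summation also gives $\mathbb E\,e^{\pi|a|^2/(2R^2)}=2^{m/2}\Theta_{\sqrt2R}(0)/\Theta_R(0)\le2^{m/2}$. The last claim now follows from Markov's inequality. □

Fix $c\in\mathbb R^m$ with $|c|=\lambda$. Let $a_2,\dots,a_n$ be independent copies of $a$, and set $a_1:=2c+a_2+\dots+a_n$. Define

$$y(x):=\frac12\sum_{i=1}^nx_ia_i=x_1c+\sum_{i=2}^n\frac{x_1+x_i}2\,a_i,\qquad f(x):=|y(x)|^2-\lambda^2. \tag{6}$$

For $x\in\{\pm1\}^n$ we have $y(x)\in\pm c+\Lambda$. Hence $f(x)\ge0$ by Lemma 6(i).

**2.2. Identifying a low-dimensional structure on every cell.** On the cell $X$ given by (3), we have $y(x)=\frac12\sum_lz_lb_l$, where $b_l:=\sum_{i\in I_l}\sigma_ia_i$. The vectors $b_2,\dots,b_k$ are independent random elements of $\Lambda$. Define $T:\mathbb R^m\to\mathbb R^k$ by $T\xi:=(\langle b_l,\xi\rangle)_l$, and put

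$$\Omega_k:=\Big\{\alpha\in\mathbb R^k\ \Big|\ \sum_l\cos2\pi\alpha_l\ge\sqrt{kh}\Big\},\qquad S(X,\alpha):=\{\xi\in\mathbb R^m\mid\alpha+T\xi\in\Omega_k\}.$$

Call a subset of $\mathbb R^m$ *thin* if it has a partition into countably many Borel pieces with two properties. Points in different pieces are more than $\lambda$ apart, and each piece lies within distance $\delta$ of an affine subspace of dimension $d$.

**PROPOSITION 8.** *With probability at least $1-e^{-n}$, we have $|a_i|\le nR$ for all $i\ge2$, and all the sets $S(X,\alpha)$ are thin.*

The proof adapts the argument with dissociated sets and Riesz products that Chang (2002), following Rudin (1960), used to cover large spectra.

**PROOF.** Say that a tuple $(\xi_j)$ is *$\theta$-dissociated* if $\operatorname{dist}(\sum_j\epsilon_j\xi_j,\Gamma)\ge\theta$ for every nonzero vector $\epsilon$ with entries in $\{0,\pm1\}$.

*Step 1: a fixed tuple.* Fix a $k$-cell and a $(\delta/2)$-dissociated tuple $(\xi_1,\dots,\xi_D)$. For $l\ge2$, let $Z_l:=\sum_j\mathbf e(\langle b_l,\xi_j\rangle)$. For $\beta>0$ and $|\zeta|=1$, convexity gives

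$$e^{\beta\operatorname{Re}(\zeta Z_l)}\le\prod_{j=1}^D\big(\cosh\beta+\sinh\beta\,\operatorname{Re}[\zeta\,\mathbf e(\langle b_l,\xi_j\rangle)]\big).$$

Expand the product into characters. Each term with $\epsilon\ne0$ involves the expectation $\gamma(\sum_j\epsilon_j\xi_j)^{|I_l|}\le e^{-n}$. So the product has expectation at most $(1+2^De^{-n})\cosh^D\beta\le2e^{D\beta^2/2}$.

Summing over $\zeta\in\{\pm1,\pm\mathrm i\}$ yields $\mathbb E\,e^{\beta|Z_l|/\sqrt2}\le8e^{D\beta^2/2}$. Independence and Markov's inequality, with $\beta=\frac12\sqrt{h/k}$, now give

$$\Pr\Big(\sum_{l\ge2}|Z_l|\ge D\sqrt{kh/2}\Big)\le8^ke^{-Dh/8}. \tag{7}$$

*Step 2: all tuples and all cells.* Fix a $1/(7n^2R)$-net of $B(m)$ of size at most $R^{2m}$. There are at most $(2n)^n$ descriptions (3). By (5), the probability that the event in (7) occurs for some cell and some $(\delta/2)$-dissociated tuple of net points is at most

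$$(16n)^nR^{2mD}e^{-Dh/8}\le(16n)^ne^{-Dh/16}\le(16/n)^n .$$

Thus, with probability at least $1-e^{-n}$, no such event occurs and $|a_i|\le nR$ for all $i\ge2$. Assume this from now on.

Suppose that $S(X,\alpha)$ contains a $\delta$-dissociated $D$-tuple. Add the $D$ defining inequalities and bound each term with $l=1$ by 1. This gives $\sum_{l\ge2}|Z_l|\ge D(\sqrt{kh}-1)$.

Translating the $\xi_j$ by vectors of $\Gamma$ affects neither dissociativity nor the $Z_l$. So we may move them into $B(m)$ and then round them to the net. The rounded tuple is $(\delta/2)$-dissociated. Since $\sum_{l\ge2}|b_l|\le n^2R$, rounding changes $\sum_{l\ge2}|Z_l|$ by at most $D$. As $\sqrt{kh}-2\ge\sqrt{kh/2}$, we have a contradiction.

*Step 3: the partition.* Choose a maximal $\delta$-dissociated tuple in $S(X,\alpha)$, possibly empty. It has fewer than $D$ members. Reduce them modulo $\Gamma$ into $B(m)$, and append zeros to obtain $\xi_1,\dots,\xi_D$. Let $\Sigma$ be the set of their combinations with coefficients $0,\pm1$. By maximality,

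$$S(X,\alpha)\subseteq\Gamma+\Sigma+B(\delta).$$

Let $U_0$ be the subspace in Lemma 6(iii). To each coset $\Gamma'$ of $\Gamma\cap U_0$ in $\Gamma$, associate the piece $S(X,\alpha)\cap(\Gamma'+\Sigma+B(\delta))$. It lies within $\delta$ of a translate of $U_0+\operatorname{span}(\xi_1,\dots,\xi_D)$, which has dimension at most $d$.

If points from the pieces of $\Gamma'$ and $\Gamma''$ are at distance at most $\lambda$, then some vector of $\Gamma'-\Gamma''$ lies within $\lambda+2\delta\le2\lambda$ of $\Sigma-\Sigma$. That vector belongs to $U_0$, and therefore $\Gamma'=\Gamma''$. □

**2.3. Constructing a function with nonnegative marginals.**

**PROPOSITION 9.** *There is a continuous radial function $F:\mathbb R^m\to\mathbb R$ such that $F$ and $H(y):=(\lambda^2-|y|^2)F(y)$ are integrable and satisfy:*

(i) $\int(|\hat F|+|\hat H|)\le1$ *and* $\int_{|\xi|>\lambda}(|\hat F|+|\hat H|)\le e^{-n}$. *In particular, $|F|,|H|\le1$.*

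(ii) $\hat H\ge1$ *on* $B(1)$.

(iii) *For every $d$-dimensional subspace $U$ and every $y_1\in U$,*
$$\int_{U^\perp}|F(y_1+y_2)|\,(1+|y_2|)^{4d}\,dy_2\le m^{Cm}.$$

(iv) *For all such $U,y_1$ and every complex polynomial $q$ on $U^\perp$ of degree at most $2d$,*
$$\int_{U^\perp}F(y_1+y_2)\,|q(y_2)|^2\,dy_2\ge0.$$

**PROOF.** Let $G_s(y):=s^{-m/2}e^{-\pi|y|^2/s}$ and $H_s(y):=(\lambda^2-|y|^2)G_s(y)$. Then

$$\hat G_s(\xi)=e^{-\pi s|\xi|^2},\qquad\hat H_s(\xi)=\Big(\lambda^2-\frac{ms}{2\pi}+s^2|\xi|^2\Big)e^{-\pi s|\xi|^2}. \tag{8}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$, equals $1$ on $[1,\infty)$, and satisfies $|\chi^{(j)}|\le(Cj)^{2j}$ for $j\ge1$. A rescaled primitive of the bump function $e^{-1/s-1/(1-s)}$ on $(0,1)$ has these properties. Set

$$\kappa:=10^{-3},\qquad\eta:=e^{-\pi\kappa\lambda^2/8},\qquad s_i:=2^im^2,\qquad\psi(\xi):=\hat G_\kappa(\xi)\,\chi(|\xi|^2/\lambda^2).$$

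Let $\Psi$ be the inverse Fourier transform of $\psi$, and define

$$F:=G_\kappa-\Psi+\eta W,\qquad W:=\sum_{i\ge0}2^{-(2d+2)i}G_{s_i}.$$

By the product and chain rules, in any orthonormal coordinates, every partial derivative of order $j\le2m$ of $\psi$ or of $\hat G_\kappa-\psi$ is bounded in absolute value by

$$m^{Cj}(1+|\xi|)^je^{-\pi\kappa|\xi|^2}. \tag{9}$$

(i) We have $\hat H=\lambda^2\hat F+\Delta\hat F/(4\pi^2)$, where $\Delta$ is the Laplacian. The function $\hat G_\kappa-\psi$ is supported in $B(\lambda)$, whose volume is at most $e^{-m}$. By (9), it contributes at most $m^Ce^{-m}$ to the first integral and nothing to the second. For $s\ge m^2$, (8) gives
$$|\hat G_s|+|\hat H_s|\le Cms\,e^{-\pi s|\xi|^2/2}.$$
The right-hand side has integral at most $e^{-m}$ over $\mathbb R^m$, and at most $e^{-2n}$ outside $B(\lambda)$. Summing over $i$ proves (i).

(ii) The function $\psi$ vanishes near $B(1)$. On this ball, (8) gives $\hat H_\kappa\ge\lambda^2/2$, while $\eta W$ contributes at most $C\eta m^3=o(1)$ in absolute value.

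(iii) Apply $(1-\Delta/4\pi^2)^m$ to $\hat G_\kappa-\psi$. By (9), we get $|(G_\kappa-\Psi)(y)|\le m^{Cm}(1+|y|^2)^{-m}$. This suffices for $G_\kappa-\Psi$, as $2m-4d>m$. For $G_s$ with $s\ge1$, the integral in (iii) is at most $m^{Cd}s^{2d}$. Summing with the weights defining $W$ proves (iii).

(iv) Take orthonormal coordinates on $U$ and $U^\perp$, and let $\|q\|$ be the sum of the absolute values of the coefficients of $q$. For a multi-index $\nu$ on $U^\perp$, Fourier inversion gives

$$\int_{U^\perp}\Psi(y_1+y_2)\,y_2^\nu\,dy_2=\Big(\frac{\mathrm i}{2\pi}\Big)^{|\nu|}\int_U(\partial^\nu\psi)(\xi_1)\,\mathbf e(\langle\xi_1,y_1\rangle)\,d\xi_1 .$$

For $|\nu|\le4d$, integrate by parts with $(1-\Delta_U/4\pi^2)^{3d}$. The resulting derivatives of $\psi$ have order at most $10d$, and they vanish unless $|\xi_1|^2\ge\lambda^2/2$. In that region, $e^{-\pi\kappa|\xi_1|^2}\le\eta^2e^{-\pi\kappa|\xi_1|^2/2}$. Since $\dim U=d$, (9) yields

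$$\Big|\int_{U^\perp}\Psi(y_1+y_2)|q(y_2)|^2dy_2\Big|\le\eta^2m^{Cd}(1+|y_1|^2)^{-3d}\|q\|^2. \tag{10}$$

Next, let $g$ be a standard Gaussian vector in $U^\perp$. Then

$$\mathbb E|q(\theta g)|^2\ge m^{-Cd}\|q\|^2\qquad(\theta\ge1). \tag{11}$$

Indeed, dilation by $\theta$ does not decrease $\|q\|$. There are at most $m^{Cd}$ orthonormal Hermite polynomials of degree at most $2d$, and each has coefficient norm at most $m^{Cd}$. So (11) follows by expanding in this basis and applying the Cauchy–Schwarz inequality.

Let $i$ be the least index with $s_i\ge|y_1|^2$. Then $s_i\le2m^2(1+|y_1|^2)$, and
$$2^{-(2d+2)i}s_i^{-d/2}e^{-\pi|y_1|^2/s_i}\ge e^{-\pi}s_i^{-3d}.$$
Keeping only the $i$th term of $W$ and using (11), we find

$$\eta\int_{U^\perp}W(y_1+y_2)|q(y_2)|^2dy_2\ge\eta\,m^{-Cd}(1+|y_1|^2)^{-3d}\|q\|^2. \tag{12}$$

Now $\log(1/\eta)$ is a fixed positive multiple of $m$, whereas $d\log m=o(m)$. So the bound in (12) dominates the one in (10). As $G_\kappa\ge0$, this proves (iv). □

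**2.4. Proving approximate positivity on cells.** For $u\in L^2(\mathbb R^m)$ of bounded support, put

$$J(u):=\iint\hat F(\xi-\xi')\,u(\xi')\,\overline{u(\xi)}\,d\xi\,d\xi'=\int F(y)\,|\hat u(-y)|^2\,dy .$$

**LEMMA 10.** *If $u$ vanishes outside a thin set, then $J(u)\ge-(m^{Cm}\delta^{m+d}+e^{-n})\|u\|_2^2$.*

**PROOF.** Pairs $\xi,\xi'$ in different pieces satisfy $|\xi-\xi'|>\lambda$. By Proposition 9(i), they contribute at most $e^{-n}\|u\|_2^2$ in absolute value. It remains to prove that $J(u)\ge-m^{Cm}\delta^{m+d}\|u\|_2^2$ when $u$ is supported on one piece. After a translation, we may assume that $u$ vanishes outside $U+B(\delta)$, where $U$ is a subspace of dimension $d$.

Fix $y_1\in U$, and for $\xi_2,y_2\in U^\perp$ set

$$\varphi(\xi_2):=\int_Uu(\xi_1+\xi_2)\mathbf e(\langle\xi_1,y_1\rangle)d\xi_1,\qquad v(y_2):=\int_{U^\perp}\varphi(\xi_2)\mathbf e(\langle\xi_2,y_2\rangle)d\xi_2 .$$

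Then $v(y_2)=\hat u(-y_1-y_2)$, and $\varphi$ vanishes for $|\xi_2|>\delta$. Let $q$ be the Taylor polynomial of $v$ at $0$ of degree $2d-1$. We have $|v|\le\|\varphi\|_1$ and

$$|v-q|\le\frac{(2\pi\delta|y_2|)^{2d}}{(2d)!}\|\varphi\|_1\le(\delta|y_2|)^{2d}\|\varphi\|_1 .$$

Consequently, $\big||v|^2-|q|^2\big|\le3\delta^{2d}(1+|y_2|)^{4d}\|\varphi\|_1^2$. Also, $\|\varphi\|_1^2\le(2\delta)^{m-d}\|\varphi\|_2^2$. Parts (iii) and (iv) of Proposition 9 therefore give

$$\int_{U^\perp}F(y_1+y_2)|v(y_2)|^2dy_2\ge-m^{Cm}\delta^{m+d}\|\varphi\|_2^2 .$$

Integrate over $y_1$, using $\int_U\|\varphi\|_2^2\,dy_1=\|u\|_2^2$. □

We now connect polynomials with the set $\Omega_k$. Give the torus $\mathbb T:=(\mathbb R/2\mathbb Z)^k$ its uniform probability measure, and regard $\Omega_k$ as a subset of it. To a real function $p(z)=\sum_Ap_A\prod_{l\in A}z_l$ on $\{\pm1\}^k$, associate

$$P(\alpha):=\sum_zp(z)\,\mathbf e(-\langle\alpha,z\rangle/2)=2^k\sum_Ap_A\prod_{l\in A}(-\mathrm i\sin\pi\alpha_l)\prod_{l\notin A}\cos\pi\alpha_l. \tag{13}$$

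Note that $\|P\|_2^2=\sum_zp(z)^2=2^k\sum_Ap_A^2$.

**LEMMA 11.** *If $2\deg p\le k-4\sqrt{kh}$, then $\int_{\mathbb T\setminus\Omega_k}|P|^2\le e^{-h/2}\|P\|_2^2$.*

**PROOF.** We may assume $p\ne0$, so that $\beta:=\sqrt{h/k}\le1/4$. The weight $\exp(-\beta\sum_l\cos2\pi\alpha_l)$ is even in each coordinate. Hence the terms on the right of (13) remain orthogonal under this weight, and

$$\int_{\mathbb T}|P|^2e^{-\beta\sum_l\cos2\pi\alpha_l}=2^k\sum_Ap_A^2\,\omega_-^{|A|}\omega_+^{k-|A|},$$

where $\omega_\pm$ is the mean of $(1\pm\cos\theta)e^{-\beta\cos\theta}$ over a period. Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $\omega_\pm\le\exp(\mp\beta/2+\beta^2/2)$. The weighted integral is thus at most

$$\exp\big(-\beta(k-2\deg p)/2+\beta^2k/2\big)\|P\|_2^2\le e^{-3h/2}\|P\|_2^2 .$$

Outside $\Omega_k$ the weight is at least $e^{-h}$, and the lemma follows. □

**PROPOSITION 12.** *Assume that the conclusion of Proposition 8 holds, and set $\tau:=R^{-m-d/2}$. If $X$ is a $k$-cell and $2\deg p\le k-4\sqrt{kh}$, then*

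$$\sum_{x\in X}F(y(x))\,p(x)^2\ge-\tau\sum_{x\in X}p(x)^2 .$$

**PROOF.** The substitution (3) turns $p$ into a function of $z$ without raising its degree. Let $P$ be given by (13). For $\Phi=\sum_{z\in\mathbb Z^k}\Phi_z\,\mathbf e(-\langle\alpha,z\rangle/2)$ in $L^2(\mathbb T)$, define

$$\mathcal B(\Phi):=\int_{\mathbb R^m}\hat F(\xi)\int_{\mathbb T}\Phi(\alpha-T\xi)\overline{\Phi(\alpha)}\,d\alpha\,d\xi=\sum_{z\in\mathbb Z^k}|\Phi_z|^2F\Big(\frac12\sum_lz_lb_l\Big).$$

The sum to be bounded is $\mathcal B(P)$. Take $\Phi:=P\cdot1_{\Omega_k}$. Since $|F|\le1$, Lemma 11 gives

$$|\mathcal B(P)-\mathcal B(\Phi)|\le2e^{-h/4}\|P\|_2^2 .$$

For $M>0$ and $\alpha\in\mathbb T$, let $u_\alpha(\xi):=\Phi(\alpha+T\xi)$ on $[0,M]^m$, and let $u_\alpha:=0$ elsewhere. This function vanishes outside the thin set $S(X,\alpha)$. Translation invariance on $\mathbb T$ and dominated convergence give

$$M^{-m}\int_{\mathbb T}\|u_\alpha\|_2^2\,d\alpha=\|\Phi\|_2^2,\qquad\lim_{M\to\infty}M^{-m}\int_{\mathbb T}J(u_\alpha)\,d\alpha=\mathcal B(\Phi).$$

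Applying Lemma 10 to each $u_\alpha$, we conclude that

$$\mathcal B(P)\ge-\big(m^{Cm}\delta^{m+d}+e^{-n}+2e^{-h/4}\big)\|P\|_2^2 .$$

The first term in parentheses is at most $n^{Cm}R^{-m-d}$. By (5), each of the three terms is at most $\tau/3$. □

**2.5. Violating the inequality.** Consider the random variable $V:=2^{-n}\sum_xH(y(x))$. Since $H$ is even and $y(-x)=-y(x)$, we may average over the points with $x_1=1$. By (6) and Fourier inversion,

$$\mathbb E\,V=\int\hat H(\xi)\cos(2\pi\langle c,\xi\rangle)\Big(\frac{1+\gamma(\xi)}2\Big)^{n-1}d\xi .$$

We split the integral into three parts, using Lemma 7 and Proposition 9.

- On $B(\delta)$ we have $\hat H\ge1$, and the cosine is at least $1/2$, so the integrand is positive. On the smaller ball $B(1/(R\sqrt n))$ we also have $\gamma\ge e^{-\pi/n}$. That ball contains a cube of side $2/(nR)$. Hence this part is at least $\frac12e^{-\pi}2^m(nR)^{-m}$.
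- If $\delta<|\xi|\le\lambda$, then $\operatorname{dist}(\xi,\Gamma)=|\xi|$ by Lemma 6(i), so $\gamma(\xi)\le e^{-n}$. This part is at most $(2/3)^{n-1}$ in absolute value.
- The part with $|\xi|>\lambda$ is at most $e^{-n}$ in absolute value.

Since $|V|\le1$, the outcomes excluded in Proposition 8 contribute at most $e^{-n}$ to $\mathbb E\,V$. As $m\log(nR)=o(n)$, we can therefore fix $a_2,\dots,a_n$ so that the conclusion of Proposition 8 holds and $V\ge(nR)^{-m}$.

The remaining error is absorbed by a small multiple of the uniform measure, a standard device for repairing nearly feasible solutions (cf. Raghavendra and Steurer 2009). Put

$$\mu(x):=F(y(x))+\tau .$$

Proposition 12 gives (4). Finally, $|y(x)|\le n^2R$, and so (5) gives

$$2^{-n}\sum_x\mu(x)f(x)\le-V+\tau n^4R^2\le R^{-m}\big(-n^{-m}+n^4R^{2-d/2}\big)<0 .$$

Theorem 5 is proved. □

## 3. Algebraic interpretation.

Products of the constraints $1\pm x_ix_j\ge0$ may be combined with squares to certify that a function $f$ is nonnegative on the cube. Such a certificate is an identity

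$$f(x)=\sum_s p_s(x)^2\prod_{ij\in A_s}(1+\sigma_{s,ij}\,x_ix_j)\qquad(x\in\{\pm1\}^n), \tag{14}$$

where $A_s\subseteq E$ and $\sigma_{s,ij}=\pm1$. Define its *cost* as $\max_s(|A_s|+2\deg p_s)$. Each quadratic factor is thus charged only one unit, and different terms may divide the cost differently between factors and squares.

Suppose that $f=c_0+\sum c_{ij}x_ix_j$ is nonnegative on the cube. By Fawzi et al. (2016), it has a certificate of cost at most $n+1$ with all $A_s$ empty. Laurent's theorem shows that some such $f$ needs cost at least $n$ if the $A_s$ must be empty. For general certificates it gives only $n/2$, since it bounds the degree. Theorem 5 shows that the cheaper factors in fact save only $o(n)$ in the worst case.

**COROLLARY 13.** *For sufficiently large $n$, every certificate (14) for the function $f$ of Theorem 5 has cost greater than $n-4n^{3/4}\log^{3/2}n$.*

**PROOF.** Suppose that the cost is at most $n-4\sqrt{nh}$. Each nonzero product in (14) is a positive multiple of the indicator function of a $k$-cell with $k\ge n-|A_s|$. For this cell, $2\deg p_s\le k-4\sqrt{kh}$. Summing (14) against $\mu$ and using (4), we obtain $\sum_x\mu(x)f(x)\ge0$, a contradiction. □

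We do not know the true order of the error terms in Corollaries 3 and 13.
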